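# An accuracy threshold for the linear convergence of self-adaptive forward-backward-forward methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thong (J. Ind. Manag. Optim. 22, 405–421 (2026)) proved R-linear convergence of the self-adaptive Tseng method and of its inertial and relaxed inertial versions, for a monotone Lipschitz forward operator and a strongly monotone backward operator. We ask how far these theorems extend when the forward operator is evaluated with error at most $\varepsilon_n$ at iteration $n$. Let $\alpha$ be the inertia and $\theta$ the relaxation. For $\theta<((1-\alpha)/(1+\alpha))^2$ we find an explicit threshold $q_*$. The tolerances $\varepsilon_n=q^n$ preserve R-linear convergence on every problem if $q<q_*$, and allow arbitrarily slow runs on scalar problems if $q>q_*$. For $((1-\alpha)/(1+\alpha))^2<\theta\le 1$ within the standard parameter range, and for Tseng's method itself, every positive tolerance sequence allows arbitrarily slow runs. For Tseng's method, even independent uniform errors of size $q^n$ almost surely destroy R-linear convergence on a Baire-generic member of a class of scalar problems.

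**Keywords:** forward-backward-forward method; self-adaptive step size; inexact evaluation; R-linear rate; lower bound

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given a monotone $L$-Lipschitz operator $A:H\to H$ and a maximal monotone operator $B:H\to2^H$, we consider the problem

$$\text{find } p\in H \text{ with } 0\in(A+B)p. \tag{1.1}$$

Convex minimization, saddle point problems and variational inequalities lead to inclusions of this form [1].

The forward-backward method [2, 3] may fail under these assumptions. Tseng [4] repaired it with a second forward step:

$$v_n=(I+\lambda_nB)^{-1}(u_n-\lambda_nAu_n),\qquad u_{n+1}=v_n-\lambda_n(Av_n-Au_n).$$

His step sizes require either the constant $L$ or a line search. Both are avoided by the rule of Liu and Yang [5],

$$\lambda_{n+1}=\min\left\{\frac{\mu\|u_n-v_n\|}{\|Au_n-Av_n\|},\ \lambda_n+\tau_n\right\}, \tag{1.2}$$

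where $\mu\in(0,1)$ and $\{\tau_n\}$ is nonnegative and summable. Boţ, Sedlmayer and Vuong [6] analyzed the case $\tau_n=0$ with inertia and relaxation. For strongly monotone $B$, Thong [7] obtained R-linear convergence under (1.2) for Tseng's method, an inertial version and a relaxed inertial version. His proofs use the bound $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, which requires exact values of $A$.

In practice these values often come from an inner iteration, a quadrature or a sample, and the tolerance is tightened as the method proceeds. For step sizes in a compact subinterval of $(0,1/L)$, Briceño-Arias and Combettes [8] proved convergence under summable errors. Le, Mordukhovich and Théra [9] obtained approximate solutions from a regularized Tseng iteration with nonsummable errors. In smooth minimization, noise is known to corrupt gradient differences over short steps [10] and to mislead line searches [11]. We know of no earlier rate, or lower bound on the rate, for rule (1.2) with inexact values.

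One might expect errors to be harmless once the tolerance $\varepsilon_n$ decreases fast enough. We show that this depends on the inertia $\alpha$ and the relaxation $\theta$. Put

$$\theta_*=\Big(\frac{1-\alpha}{1+\alpha}\Big)^2,\qquad q_*(\alpha,\theta)=\frac{(1-\theta)(1+\alpha)+\sqrt{(1-\theta)^2(1+\alpha)^2-4\alpha(1-\theta)}}{2}\quad(\theta\le\theta_*).$$

Thus $q_*$ is the larger root of $x^2=(1-\theta)((1+\alpha)x-\alpha)$. For strongly monotone $B$ and parameters in the range (3.1) below, which contains the ranges of [7], we prove the following.

- **Tseng's method** ($\alpha=0$, $\theta=1$). For every positive sequence $\{\varepsilon_n\}$, the method can be arbitrarily slow (Theorem 3.5). Independent uniform errors of size $q^n$ almost surely destroy R-linear convergence on a generic problem from a scalar class (Theorem 3.6).
- **Inertial method** ($\alpha>0$, $\theta_*<\theta\le1$). Again, every positive sequence $\{\varepsilon_n\}$ allows arbitrarily slow runs (Theorem 3.7).
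- **Relaxed inertial method** ($\theta<\theta_*$). R-linear convergence holds on every problem if $\limsup\varepsilon_n^{1/n}<q_*$. The method can be arbitrarily slow if $\limsup\varepsilon_n^{1/n}>q_*$ (Theorem 3.8).

The threshold does not depend on $L$, $\mu$, $\{\tau_n\}$, the modulus of strong monotonicity or the dimension. Without inertia it equals $1-\theta$. With inertia it jumps from $2\alpha/(1+\alpha)$ to zero as $\theta$ crosses $\theta_*$.

Section 2 collects notation and an elementary lemma. Section 3 contains the algorithm, the theorems and their proofs. Section 4 lists the cases left open.

## 2. Preliminaries

An operator $B$ is *$\delta$-strongly monotone* if $\langle b-b',x-x'\rangle\ge\delta\|x-x'\|^2$ whenever $b\in Bx$ and $b'\in Bx'$. For maximal monotone $B$ and $\lambda>0$, write $J_{\lambda B}=(I+\lambda B)^{-1}$. Both $J_{\lambda B}$ and $I-J_{\lambda B}$ are nonexpansive [1]. If $B$ is single-valued, then $w=J_{\lambda B}(w+\lambda Bw)$, and hence

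$$\|w-J_{\lambda B}(w-\lambda a)\|\le\lambda\|Bw+a\|. \tag{2.1}$$

The left side vanishes only if $Bw+a=0$.

**Definition 2.1.** A sequence $\{u_n\}$ converges *R-linearly* to $p$ if $\|u_n-p\|=O(\rho^n)$ for some $\rho<1$. A set $S\subset\mathbb N$ has *upper density one* if $\limsup_n |S\cap[1,n]|/n=1$.

**Definition 2.2.** Let $\mathcal M$ be the complete metric space of bounded, continuous, nondecreasing functions $h:\mathbb R\to\mathbb R$ with $h(0)=0$, under the supremum distance. For fixed $\delta>0$, the *scalar problem associated with $h$* is (1.1) with $H=\mathbb R$, $A=0$ and $Bx=\delta x+h(x)$. Its solution is $p=0$.

For these problems, $J_{\lambda B}(x)$ is jointly continuous in $\lambda$, $x$ and $h$, even with respect to locally uniform convergence of $h$. For $\eta>0$ and $K\ge0$, define

$$h_{\eta,K}(x)=\operatorname{sgn}(h(x))\max\{|h(x)|-\eta,0\}+\max\{-\eta,\min\{Kx,\eta\}\}.$$

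Then $h_{\eta,K}\in\mathcal M$, $\|h_{\eta,K}-h\|_\infty\le2\eta$, and $h_{\eta,K}(x)=Kx$ near $0$.

**Lemma 2.3.** *Let $0<\alpha<1$ and $t_*=4\alpha/(1+\alpha)^2=1-\theta_*$. Let $\{x_n\}$ be nonzero real numbers with $x_{n+1}=t_n((1+\alpha)x_n-\alpha x_{n-1})$, where $t_n>0$.*

*(i) If $t_n\ge t_*$ for all $n$, then the sign of $x_n$ is eventually constant.*

*(ii) If $\sup_n t_n<t_*$, then the sign of $x_n$ changes infinitely often.*

*Proof.* (i) Put $r=2\alpha/(1+\alpha)$. If $x_n>0$ and $x_{n-1}\le x_n/r$, then

$$x_{n+1}\ge t_*(1+\alpha-\alpha/r)x_n=rx_n.$$

By induction, no sign change follows a change from negative to positive.

(ii) Otherwise the ratios $r_n=x_{n+1}/x_n$ are eventually positive. Since $r_n=t_n(1+\alpha-\alpha/r_{n-1})$, they eventually exceed $\alpha/(1+\alpha)$. On the other hand, $x/t_*+\alpha/x\ge1+\alpha$ for $x>0$. Thus $r_n\le(t_n/t_*)r_{n-1}$, which forces $r_n\to0$, a contradiction. □

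## 3. Main results

The following conditions are in force throughout this section.

**Condition 3.1.** The operator $A$ is monotone and $L$-Lipschitz. The operator $B$ is maximal monotone and $\delta$-strongly monotone. We write $p$ for the unique solution of (1.1).

**Condition 3.2.** We have $\lambda_1>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$, $\theta\in(0,1]$, $\tau_n\ge0$, $\bar\lambda:=\lambda_1+\sum_n\tau_n<\infty$, and

$$\theta(1+\mu)(1-\alpha+2\alpha^2)<2(1-\alpha)^2. \tag{3.1}$$

**Algorithm 3.1.**

**Initialization:** Choose $u_0,u_1\in H$ and tolerances $\varepsilon_n>0$. Set $n=1$.

**Step 1.** With an error $\|e_n\|\le\varepsilon_n$, compute

$$w_n=u_n+\alpha(u_n-u_{n-1}),\qquad a_n=Aw_n+e_n,\qquad v_n=J_{\lambda_nB}(w_n-\lambda_na_n).$$

Stop if $v_n=w_n$.

**Step 2.** With an error $\|e_n'\|\le\varepsilon_n$, compute

$$a_n'=Av_n+e_n',\qquad z_n=v_n-\lambda_n(a_n'-a_n),\qquad u_{n+1}=(1-\theta)w_n+\theta z_n,$$

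$$\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-v_n\|}{\|a_n-a_n'\|},\ \lambda_n+\tau_n\right\}. \tag{3.2}$$

The quotient is $+\infty$ if $a_n=a_n'$. Increase $n$ by one and return to Step 1.

A *run* is an execution of the algorithm that never stops. In particular, none of our examples triggers the stopping test.

**Remark 3.1.** With zero errors, Algorithm 3.1 contains the three algorithms of [7]. Inequality (3.1) is the condition of [6], and it is equivalent to

$$\alpha(1+\alpha)<\nu_0(1-\alpha)^2,\qquad \nu_0=\frac{2}{\theta(1+\mu)}-1.$$

The hypotheses of [7, Theorems 3.4 and 3.5] give $\alpha(1+\alpha)\le\gamma\xi(1-\alpha)$ with $\gamma<1-\alpha$ and $\xi=(1-\mu)^2/(2\theta)\le\nu_0$. They therefore imply (3.1). Also, (3.1) holds whenever $\theta\le\theta_*$.

We use the notation

$$d_n=w_n-v_n,\quad f_n=z_n-v_n,\quad y_n=d_n-f_n,\quad W_n=\|w_n-p\|,\quad D_n=\|u_n-u_{n-1}\|.$$

Then $u_{n+1}=w_n-\theta y_n$ and $y_n/\lambda_n-e_n'\in(A+B)v_n$. Strong monotonicity gives

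$$\langle y_n,v_n-p\rangle\ge-\frac{\lambda_n\varepsilon_n^2}{4\delta},\qquad \delta\|v_n-p\|\le\frac{\|y_n\|}{\lambda_n}+\varepsilon_n. \tag{3.3}$$

Since $f_n=\lambda_n(a_n-a_n')$, we also have

$$\|f_n\|\le\lambda_nL\|d_n\|+2\lambda_n\varepsilon_n. \tag{3.4}$$

The letter $C$ denotes constants that may depend on the run but not on $n$.

**Lemma 3.2.** *Consider a run with $\varepsilon_n=O(q^n)$, where $0<q<1$. Then $\lambda_n\le\bar\lambda$, the limit $\lambda_\infty=\lim\lambda_n\ge0$ exists, and*

$$\|f_n\|\le(\mu+o(1))\|d_n\|+O(q^n). \tag{3.5}$$

*If $\lambda_\infty=0$, then $W_m=O(q^m)$ along a subsequence.*

*Proof.* The sequence $\lambda_n+\sum_{j\ge n}\tau_j$ is nonincreasing, which proves the first two claims. If $\lambda_\infty>0$, then (3.5) follows from $\|f_n\|\le\mu(\lambda_n/\lambda_{n+1})\|d_n\|$. If $\lambda_\infty=0$, it follows from (3.4).

In the latter case, $\lambda_{m+1}<\lambda_m$ for infinitely many $m$. At these indices $\mu\|d_m\|<\|f_m\|$. For large $m$, (3.4) then gives $\|d_m\|+\|f_m\|\le C\lambda_m\varepsilon_m$. By (3.3), $W_m\le\|d_m\|+\|v_m-p\|\le C\varepsilon_m$. □

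The next lemma uses the Lyapunov function of Alvarez and Attouch [12], in the manner of [6, 7].

**Lemma 3.3.** *Let $\varepsilon_n=O(q^n)$ with $0<q<1$. Let the iterates be computed with any bounded positive step sizes for which (3.5) holds. Suppose that either $\inf_n\lambda_n>0$ or*

$$W_n\le C(D_n+D_{n+1}+q^n)\quad\text{for all large } n. \tag{3.6}$$

*Then $u_n\to p$ R-linearly.*

*Proof.* All inequalities below are for large $n$. We have $\theta\|y_n\|\le D_{n+1}+\alpha D_n$, and (3.5) gives $\|d_n\|\le C(\|y_n\|+q^n)$. In view of (3.3), the condition $\inf\lambda_n>0$ implies (3.6). So assume (3.6).

Choose $\bar\mu\in(\mu,1)$ such that $\nu=2/(\theta(1+\bar\mu))-1$ satisfies $\alpha(1+\alpha)<\nu(1-\alpha)^2$. By (3.5) and Young's inequality, $\|f_n\|^2\le\bar\mu^2\|d_n\|^2+Cq^{2n}$. Therefore

$$\begin{aligned}(1+\bar\mu)\langle y_n,d_n\rangle-\|y_n\|^2&=\bar\mu\|d_n\|^2+(1-\bar\mu)\langle d_n,f_n\rangle-\|f_n\|^2\\&\ge\frac{1+\bar\mu}{2\bar\mu}\big(\bar\mu^2\|d_n\|^2-\|f_n\|^2\big)\ge-Cq^{2n}.\end{aligned}$$

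Together with (3.3), this gives $\langle y_n,w_n-p\rangle\ge\|y_n\|^2/(1+\bar\mu)-Cq^{2n}$. Writing $R_n=\|u_n-p\|^2$, we obtain

$$R_{n+1}\le W_n^2-\nu\|u_{n+1}-w_n\|^2+Cq^{2n}.$$

Moreover,

$$W_n^2=(1+\alpha)R_n-\alpha R_{n-1}+\alpha(1+\alpha)D_n^2,$$

$$\|u_{n+1}-w_n\|^2\ge(1-\alpha)D_{n+1}^2-\alpha(1-\alpha)D_n^2.$$

Put $c_1=\alpha(1+\alpha)+\nu\alpha(1-\alpha)$ and $c_2=\nu(1-\alpha)$, so that $c_1<c_2$. The quantity $\Gamma_n=R_n-\alpha R_{n-1}+\frac{c_1+c_2}{2}D_n^2$ satisfies

$$\Gamma_{n+1}\le\Gamma_n-\tfrac{c_2-c_1}{2}(D_n^2+D_{n+1}^2)+Cq^{2n}.$$

Since $\|u_n-p\|\le W_n+\alpha D_n$, (3.6) gives $\Gamma_n\le C(D_n^2+D_{n+1}^2+q^{2n})$. Hence $\Gamma_{n+1}\le\rho\Gamma_n+Cq^{2n}$ for some $\rho\in(0,1)$. It follows that $R_n\le\alpha R_{n-1}+C\rho_1^n$ for some $\rho_1<1$, and $R_n$ decays geometrically. □

We now prepare the lower bounds. Fix the parameters, the tolerances and $\delta$. We say that Algorithm 3.1 **can be arbitrarily slow** if the following holds:

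> For all $u_0,u_1\in\mathbb R$ and every positive sequence $\varphi_n\to0$, there are $h\in\mathcal M$ and a run on the associated scalar problem such that $\{n:|u_n-p|>\varphi_n\}$ has upper density one.

A *finite run* consists of the iterations $1,\dots,N-1$ on a scalar problem, without stopping, and ends in the state $(u_{N-1},u_N,\lambda_N)$. Its *exact continuation* for $g\in\mathcal M$ is defined, with $B=\delta I+g$ and $n\ge N$, by

$$u_{n+1}=(1-\theta)w_n+\theta J_{\lambda_nB}w_n,\qquad\lambda_{n+1}=\lambda_n+\tau_n.$$

Consider the following property.

> **(Q)** For every finite run, every $h\in\mathcal M$ and every $\eta>0$, there are $K\ge0$ and $m\ge N$ such that the exact continuation for $h_{\eta,K}$ satisfies $|Bw_m|<\varepsilon_m$.

**Lemma 3.4.** *If (Q) holds, then Algorithm 3.1 can be arbitrarily slow.*

*Proof.* On a scalar problem, the points $(v_n,z_n)$ determine all iterates and step sizes, because $|a_n-a_n'|=|z_n-v_n|/\lambda_n$. Any choice of these points with $v_n\ne w_n$ is produced by the errors

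$$e_n=\frac{w_n-v_n}{\lambda_n}-Bv_n,\qquad e_n'=\frac{w_n-z_n}{\lambda_n}-Bv_n. \tag{3.7}$$

Call a finite list of such points *admissible for $h$* if $|e_n|,|e_n'|<\varepsilon_n$ at each of its indices. By (3.7), the functions $h$ for which a given list is admissible form an open subset of $\mathcal M$.

We construct nested closed balls $\mathcal U_k\subset\mathcal M$ and finite runs, each extending the previous one, such that the $k$th run is admissible on all of $\mathcal U_k$. Start with any ball and the empty run. At stage $k\ge1$, let $h$ be the center of $\mathcal U_{k-1}$ and let $\eta$ be a quarter of its radius. Take $K$ from (Q), and work with $g=h_{\eta,K}$.

*Reaching the tolerance.* Follow the exact continuation up to the first $m\ge N$ with $|Bw_m|<\varepsilon_m$. For $N\le n<m$ we have $Bw_n\ne0$, so the algorithm does not stop.

*Collapsing the step size.* Fix $z_m\ne w_m$ such that

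$$|w_m-z_m|/\lambda_m+|Bw_m|<\varepsilon_m\qquad\text{and}\qquad u_{m+1}-\alpha u_m\ne0.$$

Let $v_m\to w_m$ with $v_m\ne w_m$. Then iteration $m$ is eventually admissible by (3.7), and

$$\lambda_{m+1}\le\mu\lambda_m\frac{|w_m-v_m|}{|z_m-v_m|}\to0.$$

*Keeping it small.* For $n>m$, take $e_n'=0$ and $e_n=\pm\varepsilon_n/2$, with the sign chosen so that $Bw_n+e_n\ne0$. Then the algorithm does not stop, and (2.1) gives

$$\lambda_{n+1}\le\lambda_n\frac{2|Bw_n|+\varepsilon_n}{\varepsilon_n},\qquad|u_{n+1}-w_n|\le\lambda_n(|Bw_n|+\varepsilon_n).$$

By induction, for each fixed $n>m$ we have $\lambda_n\to0$ and $u_n\to\bar u_n$ as $v_m\to w_m$. Here

$$\bar u_m=u_m,\qquad\bar u_{m+1}=u_{m+1},\qquad\bar u_{n+1}=\bar u_n+\alpha(\bar u_n-\bar u_{n-1}).$$

As $n\to\infty$, $\bar u_n$ tends to $(u_{m+1}-\alpha u_m)/(1-\alpha)\ne0$. So there is $N_k>m$ with $|\bar u_n|>\varphi_n$ for all $n\ge N_k$.

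Now fix $v_m$ so close to $w_m$ that $|u_n|>\varphi_n$ for $N_k\le n\le kN_k$, and end the finite run at $u_{kN_k}$. Choose a closed ball $\mathcal U_k\subset\mathcal U_{k-1}$, centered at $g$ and of positive radius at most $1/k$, on which this run is admissible.

The balls have a common point. For that function, the union of the finite runs is a run with the required property. □

The following observation will be used twice. Suppose that (Q) fails for some finite run, $h$ and $\eta$. Then, for every $K\ge0$, the exact continuation for $h_{\eta,K}$ has $w_n\ne0$ for all $n\ge N$. Its errors vanish and $\lambda_n\ge\lambda_N$, so $u_n\to0$ by Lemma 3.3. Since $h_{\eta,K}$ is linear near $0$, for large $n$ we have

$$u_{n+1}=t_nw_n=t_n\big((1+\alpha)u_n-\alpha u_{n-1}\big),\qquad t_n=1-\theta+\frac{\theta}{1+\lambda_n(\delta+K)}. \tag{3.8}$$

### 3.1. Tseng's method

In this subsection $\alpha=0$ and $\theta=1$, so $w_n=u_n$.

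**Theorem 3.5.** *Let $\alpha=0$ and $\theta=1$. For every $\delta>0$ and every positive sequence $\{\varepsilon_n\}$, Algorithm 3.1 can be arbitrarily slow.*

*Proof.* We verify (Q). Let $K>0$. The exact continuation for $h_{\eta,K}$ satisfies

$$|u_{n+1}|+\lambda_n|Bu_{n+1}|=|u_n|,\qquad\lambda_n\ge\lambda_N,$$

and $|Bx|\ge\min\{K|x|,\eta\}$ for all $x$. Fix an integer $m>N+|u_N|/(\lambda_N\eta)$, independently of $K$.

If $|u_m|\ge\eta/K$, then $|u_n|$ has decreased by at least $\lambda_N\eta$ at each of the preceding $m-N$ steps, which is impossible. Hence

$$|Bu_{m+1}|\le|u_m|/\lambda_m<\eta/(K\lambda_N).$$

The right side is less than $\varepsilon_{m+1}$ for large $K$. Lemma 3.4 completes the proof. □

The errors in Theorem 3.5 are chosen by an adversary. The loss of the linear rate does not depend on such a choice.

**Theorem 3.6.** *Let $\alpha=0$, $\theta=1$, $\delta>0$, $q\in(0,1)$ and $u_1\in\mathbb R$. Let $e_n=q^n\zeta_n$ and $e_n'=q^n\zeta_n'$, where all $\zeta_n,\zeta_n'$ are independent and uniform on $[-1,1]$. For every $h$ in a dense $G_\delta$ subset of $\mathcal M$, the sequence generated on the associated scalar problem almost surely fails to converge R-linearly to $p$.*

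*Proof.* For each $h$, almost surely $e_n\ne e_n'$ and $e_n\ne-Bu_n$ for all $n$, so the algorithm does not stop. Note that $|v_n|\le|u_n|+\bar\lambda q^n$. If $Bx=\kappa x$ on an interval containing $u_n$ and $v_n$, then a direct computation and (2.1) give

$$u_{n+1}=\frac{u_n}{1+\kappa\lambda_n}+\lambda_nq^n\Big(\frac{\kappa\lambda_n}{1+\kappa\lambda_n}\zeta_n-\zeta_n'\Big),\qquad\frac{\lambda_{n+1}}{\lambda_n}\le\frac{\kappa q^{-n}|u_n|+|\zeta_n|}{|\zeta_n-\zeta_n'|}. \tag{3.9}$$

**Claim 1.** *If $Bx=\kappa x$ near $0$, then $\lambda_\infty\le2/(q\kappa)$ almost surely.*

Suppose that $\lambda_\infty>2/(q\kappa)$. By Lemmas 3.2 and 3.3, $u_n\to0$. By (3.9), $X_n=q^{-n}|u_n|$ eventually satisfies

$$X_{n+1}\le\tfrac12X_n+\bar\lambda q^{-1}(|\zeta_n|+|\zeta_n'|).$$

In particular, $X_n$ is bounded. By the Borel–Cantelli lemma, almost surely there are indices $n_j\ge2j$ such that

$$|\zeta_i|,|\zeta_i'|\le1/j\quad(n_j-j\le i<n_j),\qquad|\zeta_{n_j}|\le1/j,\qquad|\zeta_{n_j}'|\ge1/2.$$

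Then $X_{n_j}\to0$, and (3.9) gives $\lambda_{n_j+1}/\lambda_{n_j}\to0$. This contradicts $\lambda_\infty>0$.

**Claim 2.** *For every $\rho\in(q,1)$ there is $\ell>0$ with the following property. If $Bx=\delta x$ near $0$, then with probability zero both $\lambda_n\le\ell$ and $|u_n|\le\rho^n$ hold for all large $n$.*

We first choose the constants. Put $\rho_1=(1+\rho)/2$ and $\xi_n(s)=(|\zeta_n|+s)/|\zeta_n-\zeta_n'|$. We have

$$\mathbb E\log\xi_1(0)=-1-(\log2-\tfrac32)<0.$$

Hence $\mathbb E\log\xi_1(s_0)<0$ for some $s_0\in(0,1/4)$. By the strong law of large numbers, there is $M\ge1$ such that, with probability at least $1/2$, all products $\xi_1(s_0)\cdots\xi_j(s_0)$ are at most $M$. Choose $s$ and then $\ell$ such that

$$0<s<\min\Big\{s_0,\frac{1-\rho_1}{128M}\Big\},\qquad(1+\delta\ell)\rho\le\rho_1,\qquad\frac{4\delta\ell}{1-\rho_1}\le s.$$

Let $E$ be the event that $\lambda_n\le\ell$ and $|u_n|\le\rho^n$ for all $n\ge N$. It suffices to prove $\mathbb P(E)=0$ when $N$ is so large that (3.9) holds on $E$, with $\kappa=\delta$, for all $n\ge N$.

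On $E$ we have $|u_n|\le(1+\delta\ell)|u_{n+1}|+4\lambda_nq^n$ and $(1+\delta\ell)^j|u_{n+j}|\to0$ as $j\to\infty$. Iterating gives

$$|u_n|\le4q^n\sum_{j\ge0}\rho_1^j\lambda_{n+j}\qquad(n\ge N). \tag{3.10}$$

In particular, $\delta q^{-n}|u_n|\le s$, and so $\lambda_{n+1}\le\xi_n(s)\lambda_n$.

Let $\mathcal F_n$ be generated by the errors before iteration $n$. For $n\ge N$, consider the event $F_n$ defined by

$$|\zeta_n|\le s,\qquad|\zeta_n'|\ge\tfrac12,\qquad\zeta_n'u_n\le0,\qquad\sup_{j\ge1}\prod_{i=n+1}^{n+j}\xi_i(s)\le M.$$

Then $\mathbb P(F_n\mid\mathcal F_n)\ge s/8$. On $E\cap F_n$ we have $\lambda_{n+1}\le8s\lambda_n$, and thus $\lambda_j\le8sM\lambda_n$ for all $j>n$. By (3.10),

$$|u_{n+1}|\le\frac{32sM}{1-\rho_1}\lambda_nq^n<\tfrac14\lambda_nq^n.$$

But (3.9) gives $|u_{n+1}|\ge(\frac12-s)\lambda_nq^n\ge\frac14\lambda_nq^n$. So $E\cap F_n=\emptyset$, and $\mathbb P(E\mid\mathcal F_n)\le1-s/8$ for all $n\ge N$. Lévy's zero-one law yields $\mathbb P(E)=0$.

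**Conclusion.** For $k\ge2$, let $E_k$ be the event that $|u_n|>(1-1/k)^n$ for some $n\ge k$. Set

$$\mathcal G_k=\{h\in\mathcal M:\mathbb P_h(E_k)>1-1/k\}.$$

If $h_j\to h$, then each pair $(u_n,\lambda_n)$ converges almost surely. By Fatou's lemma, $\mathcal G_k$ is open.

To prove that it is dense, take $\rho\in(\max\{q,1-1/k\},1)$ and the corresponding $\ell$ from Claim 2. Given $h$ and $\eta$, let $g=h_{\eta,K}$ with $2/(q(\delta+K))<\ell$. By Claim 1, there is $N$ such that

$$\mathbb P_g\Big(\lambda_N+\sum_{n\ge N}\tau_n<\ell\Big)>1-1/k.$$

By Fatou's lemma again, this inequality persists for $g_{\eta',0}$ when $\eta'$ is small. That function vanishes near $0$, so Claim 2 places it in $\mathcal G_k$.

By Baire's theorem, $\bigcap_k\mathcal G_k$ is a dense $G_\delta$ set. The events $E_k$ decrease with $k$, so for $h$ in this set each of them has probability one. Thus $\limsup|u_n|^{1/n}\ge1$ almost surely. □

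### 3.2. Inertial Tseng's method

Inertia can carry the extrapolated point through the solution. When this happens, the residual falls below any tolerance. The next theorem covers $\theta=1$, which is the inertial method of [7].

**Theorem 3.7.** *Let $\alpha>0$ and $\theta_*<\theta\le1$, and let $\delta>0$ satisfy $4\alpha\delta\bar\lambda\le(1-\alpha)^2$. For every positive sequence $\{\varepsilon_n\}$, Algorithm 3.1 can be arbitrarily slow.*

*Proof.* Suppose that (Q) fails, and write $w_n(K)$ for the extrapolated points of the exact continuation for $h_{\eta,K}$. For each $n\ge N$, the function $K\mapsto w_n(K)$ is continuous and has no zero on $[0,\infty)$. Its sign is therefore independent of $K$.

For $K=0$, the coefficients in (3.8) satisfy $t_n\ge1/(1+\delta\bar\lambda)\ge t_*$. By Lemma 2.3(i), the sign of $w_n(0)$ is eventually constant.

For large $K$, we have

$$\sup_{n\ge N}t_n\le1-\theta+\frac{\theta}{1+\lambda_NK}<t_*,$$

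because $1-\theta<t_*$. By Lemma 2.3(ii), the sign of $w_n(K)$ changes infinitely often.

This contradiction proves (Q), and Lemma 3.4 applies. □

### 3.3. Relaxed inertial Tseng's method

Sufficient under-relaxation limits how fast a run can approach the solution. Errors that decay faster than this limit cannot destroy the linear rate.

**Theorem 3.8.** *Let $0<\theta<\theta_*$, $q_*=q_*(\alpha,\theta)$ and $\bar q=\limsup_n\varepsilon_n^{1/n}$.*

*(i) If $\bar q<q_*$, then every run on every problem satisfying Condition 3.1 converges R-linearly to $p$.*

*(ii) If $\bar q>q_*$, then for every $\delta>0$, Algorithm 3.1 can be arbitrarily slow.*

*Proof.* (i) Choose $q\in(\bar q,q_*)$, so that $\varepsilon_n=O(q^n)$ and $q<1$. By Lemmas 3.2 and 3.3, it suffices to prove (3.6) when $\lambda_\infty=0$.

We have $p=J_{\lambda_nB}(p-\lambda_nAp)$, and $I-J_{\lambda_nB}$ is nonexpansive. Hence

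$$\|d_n-\lambda_n(a_n-Ap)\|\le\|w_n-p-\lambda_n(a_n-Ap)\|,$$

and so

$$\|d_n\|\le(1+2\lambda_nL)W_n+2\lambda_n\varepsilon_n. \tag{3.11}$$

Choose $\theta'\in(\theta,\theta_*)$ with $r:=q_*(\alpha,\theta')>q$. By (3.4), (3.11) and $\lambda_n\to0$,

$$\theta\|y_n\|\le\theta'W_n+\varepsilon_n\quad\text{for all large } n. \tag{3.12}$$

The identities

$$u_{n+1}-u_n=\alpha(u_n-u_{n-1})-\theta y_n,\qquad w_{n+1}=w_n-\theta y_n+\alpha(u_{n+1}-u_n)$$

now give

$$D_{n+1}\le\alpha D_n+\theta'W_n+\varepsilon_n,\qquad W_{n+1}\ge(1-\theta')W_n-\alpha D_{n+1}-\varepsilon_n.$$

Note that $r\ge(1-\theta')(1+\alpha)/2>2\alpha/(1+\alpha)\ge\alpha$. Put $\beta=\alpha^2/(r-\alpha)$. The definition of $\beta$ and the quadratic equation for $r$ yield

$$\alpha(\alpha+\beta)=r\beta,\qquad1-\theta'(1+\alpha+\beta)=r.$$

Consequently, $Y_n=W_n-\beta D_n$ satisfies

$$Y_{n+1}\ge rY_n-(1+\alpha+\beta)\varepsilon_n.$$

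We read this inequality backward in time. For large $n$ and $m>n$,

$$Y_n\le r^{n-m}W_m+C\sum_{j=n}^{m-1}r^{n-j-1}q^j.$$

Let $m\to\infty$ along the subsequence of Lemma 3.2, on which $W_m=O(q^m)$. Since $q<r$, we obtain $Y_n\le Cq^n$. Thus $W_n\le\beta D_n+Cq^n$, which proves (3.6).

(ii) Choose $q\in(q_*,\bar q)$, and suppose that (Q) fails. The coefficients in (3.8) converge to a number $t$ with

$$1-\theta\le t\le1-\theta+\frac{\theta}{1+\lambda_NK}.$$

For $t=1-\theta$, the matrix

$$\begin{pmatrix}t(1+\alpha)&-t\alpha\\1&0\end{pmatrix}$$

has spectral radius $q_*$. Fix $K$ so large that its spectral radius at the actual limit $t$ is less than $q$. In a suitable norm, the matrices of the recurrence (3.8) then eventually have norm at most some $q'<q$.

Hence $|Bw_n|=(\delta+K)|w_n|=o(q^n)$. Since $\varepsilon_m\ge q^m$ for infinitely many $m$, we obtain $|Bw_m|<\varepsilon_m$ for some $m\ge N$, a contradiction. Lemma 3.4 completes the proof. □

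For geometric tolerances, the operators $B$ in our counterexamples are continuous but cannot be Lipschitz.

**Theorem 3.9.** *Suppose in addition that $B$ is single-valued and Lipschitz. For all parameters satisfying Condition 3.2 and every $q\in(0,1)$, every run with $\varepsilon_n=O(q^n)$ converges R-linearly to $p$.*

*Proof.* As before, we may assume that $\lambda_\infty=0$. Since $y_n/\lambda_n-e_n'=(A+B)v_n$, inequality (3.11) gives

$$\|y_n\|\le\lambda_n(C\|v_n-p\|+\varepsilon_n)\le C\lambda_n(W_n+\varepsilon_n).$$

Hence (3.12) holds for every $\theta'>0$. Because $q_*(\alpha,\theta')\to1$ as $\theta'\to0$, we can choose $\theta'<\theta_*$ with $q_*(\alpha,\theta')>q$. The proof of Theorem 3.8(i) applies from (3.12) onward. □

**Remark 3.10.** The loss of the rate is caused by the step size rule. With a constant step size $\lambda\le\mu/L$, inequality (3.4) and Lemma 3.3 give R-linear convergence for all geometric tolerances.

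If the tolerances are known, one can instead replace the denominator in (3.2) by $\max\{\|a_n-a_n'\|-2\varepsilon_n,0\}$, in the spirit of the noise-relaxed line search of [13]. Then $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ and

$$\|f_n\|\le\mu(\lambda_n/\lambda_{n+1})\|d_n\|+2\lambda_n\varepsilon_n.$$

Lemma 3.3 again gives R-linear convergence for all geometric tolerances, without knowledge of $L$.

## 4. Conclusions

The R-linear convergence theorems of [7] for Tseng's method and its inertial version cannot be extended to any positive sequence of absolute tolerances, whatever summable increments $\tau_n$ are used. The theorem for the relaxed inertial method does extend when $\theta<\theta_*$ and the errors decay geometrically with ratio below $q_*(\alpha,\theta)$. Above that ratio, and for $\theta>\theta_*$, no rate holds on all problems.

We have not settled the boundary case $\limsup\varepsilon_n^{1/n}=q_*$. On the curve $\theta=\theta_*$ with $\alpha>0$, the proof of Theorem 3.8(ii) still applies, but we do not know whether part (i) holds. Random errors were treated only for Tseng's method and the uniform distribution, and for them we proved only the failure of the linear rate.
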